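# Optimal pruning of plurality-voting ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a plurality-voting ensemble means finding an accurate subset of its base classifiers. Power indices are a popular guide for this task, but they come with no guarantee. We determine the accuracy that polynomial-time pruning can guarantee, as a function of the distribution of the vote leads of an unknown good sub-ensemble. The answer is an explicit minimax formula. It is attained by solving one linear program and then keeping or dropping each classifier according to the sign of a recomputed Banzhaf value. Exceeding it by any constant is NP-hard under randomized reductions. For $n$ classifiers and leads of order $n^\gamma$, the characterization covers every rational $\gamma\in[0,1)$ in the binary setting, and every such $\gamma\ne1/2$ for any number $\ell$ of classes. In particular, if some binary sub-ensemble wins every point by $c\sqrt n$ votes, the optimal guarantee is $\Phi(2c)$, where $\Phi$ is the normal distribution function. Without an assumption on the leads, it is hard to beat the chance level $1/\ell$ even when a perfect sub-ensemble exists.

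## 1 Introduction

An ensemble that aggregates hard votes by plurality is often less accurate than one of its subsets. *Pruning* is the search for such a subset. In the language of cooperative games, it is the search for the most valuable coalition, where a coalition is worth the accuracy of its vote.

Sarpe, Georgakopoulos and Gionis [22] formalize this game with random tie-breaking, and compute its Banzhaf and Shapley values exactly in polynomial time. They then prune by retaining the classifiers of highest value, which works well on most of their datasets but not on all. They leave open which properties of a dataset govern the success of this selection, and they mention recomputing the indices as an alternative.

We study the question behind theirs: *when can any efficient method prune well?* The property we consider is the distribution of the *leads* of a good sub-ensemble, where the lead on a point is the number of votes by which the correct label beats its closest rival. We find three regimes.

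| Order of the leads | Optimal polynomial-time guarantee | Proved for |
|---|---|---|
| $n^\gamma$, $\gamma<1/2$ | $1/\ell$ | every $\ell$ |
| $\sqrt n$ | $\alpha_2(\mu,2)$ | $\ell=2$ (hardness for every $\ell$) |
| $n^\gamma$, $1/2<\gamma<1$ | $\alpha_\ell(\mu,\infty)$ | every $\ell$ |

Here $\mu$ is the distribution of the normalized leads, and $\alpha_\ell$ is defined in Eq. (1). The formula accounts for two losses. An efficient algorithm may see only averages of the leads over pools of data points. It must also pay the noise of selecting classifiers independently at random.

The algorithm that attains these guarantees is simple. Our main contribution is the proof that no efficient algorithm avoids either loss. We construct ensembles for which it is NP-hard to tell whether one sub-ensemble has exactly the prescribed leads, or every sub-ensemble is essentially no better than a random one of a suitable size.

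Recomputed Banzhaf values, started from the right point, are therefore worst-case optimal among all efficient pruning methods. A fixed ranking by power indices, in contrast, can remain near chance level even when the leads are of order $n$ (Proposition 3.7).

## 2 Related work

Pruning methods include greedy selection [15], semidefinite relaxations of surrogate objectives [24], margin maximization [16] and optimization-based compression [1]. Power indices are used for this purpose in [21, 22]. Cohen et al. [8] recompute Shapley values during feature selection. To our knowledge, none of these works determines the accuracy achievable in polynomial time.

Tamon and Xiang [23] show that pruning boosted ensembles is intractable. Pitt and Valiant [18] show that fitting a threshold function with 0/1 weights is NP-hard. The closest approximation results are the following.

- For real weights, it is NP-hard to distinguish accuracy $1-\varepsilon$ from accuracy $1/2+\varepsilon$ [10, 13]. These results do not treat lead distributions. They cannot extend to perfect accuracy, where linear programming finds the weights and boosting [12] makes them sparse.
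- It is NP-hard to distinguish set systems of discrepancy $0$ from those of discrepancy $\Omega(\sqrt n)$ [7]. This points to the scale $\sqrt n$, but gives neither a sharp constant nor the fraction of points lost.
- The hinge loss is essentially optimal among convex surrogates for the classification error [4]. Corollary 3.6 gives an analogue for pruning that holds against all efficient algorithms.

Our algorithm combines Owen's multilinear extension [17], the method of conditional expectations [19], and the generating function of [22]. Our reduction uses the long code [3] and enforces Label Cover through linear constraints, as in [6]. Hiding a distribution behind its mean is a simple form of the moment matching in [11]. Garblings are due to Blackwell [5].

## 3 Preliminaries

Fix $\ell\ge2$ labels. An instance lists the votes of $n$ classifiers on a dataset $\mathcal D$. On each point $z\in\mathcal D$ we rename the labels so that label $1$ is correct. For $S\subseteq[n]$, let $n_j(S,z)$ be the number of members of $S$ that vote for $j$.

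As in [22], the value $v(z,S)$ is $1/k$ if label $1$ is one of $k$ labels tied for the most votes, and $0$ otherwise. The accuracy $v(S)$ is its average over $\mathcal D$. We regard the empty coalition as an $\ell$-way tie, of value $1/\ell$. The convention $v(\emptyset)=0$ of [22] shifts the indices of all classifiers equally.

The *lead* of $S$ on $z$ is $\Lambda(S,z)=n_1(S,z)-\max_{j\ne1}n_j(S,z)$. Throughout, $\gamma\in[0,1)$ is a fixed rational and $g=\lceil n^\gamma\rceil$. We fix a distribution $\mu$ with rational probabilities on finitely many nonzero rationals.

**Definition 3.1.** An instance is *$(\mu,\gamma)$-prunable* if there is a coalition $S^*$ with $|S^*|\ge g\log n$ such that the law of $\Lambda(S^*,z)/g$, for uniform $z\in\mathcal D$, stochastically dominates $\mu$.

The size condition makes $g$ a vanishing fraction of $|S^*|$. Leads that are a constant fraction of $|S^*|$ are already visible in constant-size samples of $S^*$, which can be enumerated.

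**Definition 3.2.** A *garbling* of $\mu$ is a random triple $(\xi,M,r)$ with $\xi\sim\mu$, $r\in\{2,\dots,\ell\}$ and $\mathbb E[\xi\mid M,r]=M$.

One should think of the data points as divided into pools. Then $M$ is the average lead in a pool, and $r$ is the number of labels competing there. For independent standard normal variables $Z_j$, let
$$\Gamma_r(c)=\Pr\Big[Z_1+c\sqrt r>\max_{2\le j\le r}Z_j\Big].$$
Thus $\Gamma_2=\Phi$ and $\Gamma_r(0)=1/r$. Define
$$\alpha_\ell(\mu,T)=\inf_{\text{garblings}}\ \sup_{0\le t\le T}\ \mathbb E\,\Gamma_r(tM),\tag{1}$$
where $t$ is finite. Set $T_\gamma=0$, $2$ or $\infty$ according as $\gamma<1/2$, $\gamma=1/2$ or $\gamma>1/2$. Below, "NP-hard" always refers to randomized reductions.

**Binary classification.**

**Theorem 3.3.** *Let $\ell=2$ and $\alpha=\alpha_\ell(\mu,T_\gamma)$.*

*(a) On every $(\mu,\gamma)$-prunable instance, Algorithm 1 runs in deterministic polynomial time and returns a coalition with accuracy at least $\alpha-o(1)$ as $n\to\infty$.*

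*(b) For every $\varepsilon>0$, it is NP-hard to distinguish $(\mu,\gamma)$-prunable instances from instances in which every coalition, of any size, has accuracy at most $\alpha+\varepsilon$.*

Hence no polynomial-time algorithm improves on (a) by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Multiclass classification.**

**Theorem 3.4.** *For every $\ell\ge3$, statement (b) holds for every $\gamma$, and statement (a) holds for every $\gamma\neq1/2$.*

We record some explicit cases, starting with perfect sub-ensembles.

**Corollary 3.5.** *Let $\ell\ge2$ and $\varepsilon>0$.*

*(i) It is NP-hard to distinguish $\max_S v(S)=1$ from $\max_Sv(S)\le1/\ell+\varepsilon$. The approximation ratio $1/\ell$, which the best single classifier achieves among nonempty coalitions, is therefore optimal.*

*(ii) Suppose that some coalition leads by at least $c\lceil\sqrt n\rceil$ on every point, for a rational $c>0$. Then error $(\ell-1)\Phi(-2c)+o(1)$ is achievable in polynomial time, and achieving error $\Phi(-2c)-\varepsilon$ is NP-hard.*

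For imperfect sub-ensembles, the size of the defeats matters as well as their number.

**Corollary 3.6.** *If $\mu$ has mean at most $0$, then $\alpha_\ell(\mu,T)=1/\ell$ for every $T$. If $\mu=(1-p)\delta_1+p\,\delta_{-a}$ with $a>0$ fixed, then*
$$1-\alpha_\ell(\mu,\infty)=(1+o(1))(1+a)p\qquad\text{as }p\to0 .$$

The quantity $(1+a)p$ is the hinge loss of $\mu$. Finally, a single ranking does not achieve these guarantees.

**Proposition 3.7.** *For every $\varepsilon>0$ there are arbitrarily large binary instances with the following properties. Some coalition leads by $\Omega_\varepsilon(n)$ on every point. For every $k$, the $k$ classifiers of highest Banzhaf value, or of highest Shapley value, have accuracy at most $1/2+\varepsilon$.*

All proofs are in Appendix B.

## 4 Methods

### 4.1 Pruning with recomputed Banzhaf values

**Intuition.** The Banzhaf value assumes that each of the other classifiers is present with probability $1/2$. We let a linear program choose these probabilities, so that the expected leads dominate a garbling of $\mu$. We then fix the classifiers one at a time.

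For $x\in[0,1]^n$, let $V(x)=\mathbb E\,v(S)$, where $S$ contains each $i$ independently with probability $x_i$. The *Banzhaf value of $i$ at $x$* is
$$\beta_i(x)=\mathbb E[v(S\cup\{i\})-v(S\setminus\{i\})].$$
The usual Banzhaf value is the case $x=(\frac12,\dots,\frac12)$. The procedure $\mathtt{Round}(x)$ visits $i=1,\dots,n$. It sets $x_i\gets1$ if $\beta_i(x)\ge0$ at the current vector, and $x_i\gets0$ otherwise.

**Lemma 4.1.** *For rational $x$, $\mathtt{Round}(x)$ runs in polynomial time and returns a coalition with accuracy at least $V(x)$.*

Let $X_j(z)$ be the sum of $x_i$ over the classifiers that vote for $j$ on $z$.

**Algorithm 1.**

1. Maximize $X=\sum_ix_i$ over $x\in[0,1]^n$ and probability vectors $q_z$ on the support of $\mu$, one for each $z\in\mathcal D$, subject to
$$\frac1{|\mathcal D|}\sum_zq_z=\mu,\qquad X_1(z)-X_j(z)\ge gM_z\quad(z\in\mathcal D,\ j\ne1).$$
Here $M_z=\sum_aa\,q_z(a)$.
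2. Let $Y=\sum_ix_i^2$, $K=\lceil\log n\rceil$ and $\lambda(t)=t^2X/(g^2+t^2Y)$.
3. Run $\mathtt{Round}(x)$. Also run $\mathtt{Round}(\lambda(t)x)$ for every $t\in\{1/K,2/K,\dots,K\}$ with $\lambda(t)\le1$.
4. Return the most accurate of these coalitions and $\emptyset$.

### 4.2 Binary classification

**Intuition.** The factor $\lambda(t)$ is chosen so that a fractional lead of $g$ becomes exactly $t$ standard deviations of the sampling noise. Without scaling, the variance of this noise is at most $n/4$. This is the source of the limit $T=2$.

**Lemma 4.2.** *Let $\ell=2$ and $\gamma=1/2$. On prunable instances, for $t\in(0,2]$, we have $\lambda(t)\le1$ and $V(\lambda(t)x)\ge\mathbb E_z\Phi(tM_z)-O(1/(t\log n))$.*

### 4.3 Multiclass classification

**Intuition.** If $g\gg\sqrt n$, then $\lambda(t)\to0$, and each vote count has variance close to its mean. Labels in close contention then have nearly equal variances, so only their number matters.

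**Lemma 4.3.** *Let $\ell\ge2$ and $\gamma>1/2$. On prunable instances there are numbers $r_z\in\{2,\dots,\ell\}$, not depending on $t$, such that $\lambda(t)=o(1)$ and $V(\lambda(t)x)\ge\mathbb E_z\Gamma_{r_z}(tM_z)-o(1)$. Both estimates are uniform for $t$ in compact subsets of $(0,\infty)$.*

## 5 Hardness

**Intuition.** We group the classifiers into large clusters. Each cluster splits its votes almost evenly, in a random arrangement. A coalition made of whole clusters suffers no noise, while a coalition that takes half of each cluster suffers all of it.

Small imbalances in the splits encode linear tests on the densities of a coalition in the clusters. Failing a test brings the coalition down to chance level. If the underlying Label Cover instance is satisfiable, a union of whole clusters passes every test. Otherwise every coalition that passes is spread almost uniformly over the clusters. It then pays the full noise, and it sees only the average lead of each pool.

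### 5.1 Clusters and tests

Assume $\gamma\ge1/2$ and fix $\varepsilon>0$.

**Lemma 5.1.** *For every $T$ there is a finitely supported garbling, with rational probabilities and $M\ne0$, such that $\sup_{t\le T}\mathbb E\,\Gamma_r(tM)\le\alpha_\ell(\mu,T)+\varepsilon$.*

Fix such a garbling for $T=T_\gamma$. Take a Label Cover instance $(U,W,E,\Sigma,(\pi_e))$ with a small soundness $\eta<1/8$ (Theorem A.1). The set of clusters is
$$\mathcal K=\{(w,B):w\in W,\ B\subseteq\Sigma\}.$$
For $x\in[0,1]^{\mathcal K}$, let $\bar x$ be the average coordinate, and write $x_w(B)=\sum_{s\in B}x_{(w,\{s\})}$. The *tests* are the following linear forms, all with coefficients in $\{0,\pm1\}$:

- (T1) $x_{(w,B)}-x_w(B)$, for every cluster $(w,B)$;
- (T2) $x_w(\Sigma)-x_{w'}(\Sigma)$, for all $w,w'\in W$;
- (T3) $x_w(\pi_e^{-1}(s))-x_{w'}(\pi_{e'}^{-1}(s))$, for all edges $e=(u,w)$ and $e'=(u,w')$ and all $s\in\Sigma$.

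Let $N\ge|\mathcal K|$ be the number of tests. In the reduction, $o(1)$ refers to $N\to\infty$ with $\varepsilon$ and $\eta$ fixed.

**Lemma 5.2.** *Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Let $\bar x>0$, and let $|F(x)|\le\bar x/N$ for every test $F$. Then:*

*(i) $x_w(\Sigma)=(2+o(1))\bar x$ for all $w$, and $\bar x\le\frac12+o(1)$;*

*(ii) the distributions $b_w(s)=x_{(w,\{s\})}/x_w(\Sigma)$ satisfy $\mathbb E_w\|b_w\|_2^2\le\eta+o(1)$;*

*(iii) $\mathbb E_{\kappa\in\mathcal K}[x_\kappa(1-x_\kappa)]\ge(\frac12-\eta)\bar x$ for large $N$.*

### 5.2 The ensemble

Let $J=\lceil1/\varepsilon\rceil$. Let $\Delta$ be $\ell!$ times a common denominator of the support of $\mu$. Put $n=(\Delta|\mathcal K|N)^d$, and give each cluster $L=n/|\mathcal K|$ classifiers. Since $\gamma<1$, we can choose the constant $d$ so that $d\gamma$ is an integer and
$$L\ge N^{5J+5}g.$$
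Both $L$ and $g=n^\gamma$ are multiples of $\Delta$. A random data point is generated as follows.

1. *Signal.* Draw $(M,r)$ from the garbling, and draw $w\in W$ uniformly. Draw $\xi_s$, $s\in\Sigma$, independently from the law of $\xi$ given $(M,r)$. Let $G(x)=\sum_s\xi_s\,x_{(w,\{s\})}$.
2. *Penalty.* Independently, draw $I\in[J]$ uniformly, and draw $h_F\in[N]$ uniformly for each test $F$. Let $H(x)=N^{5I}\sum_Fh_FF(x)$.
3. *Votes.* Draw a uniform ordered pair $(j',j'')$ of distinct labels in $[r]$. Let $G_\kappa$ and $H_\kappa$ be the coefficients of $x_\kappa$ in $G$ and $H$. Cluster $\kappa$ gives label $j\in[r]$ exactly
$$\frac Lr+gG_\kappa\Big(\mathbf 1[j=1]-\frac1r\Big)+gH_\kappa\big(\mathbf 1[j=j']-\mathbf 1[j=j'']\big)\tag{2}$$
votes. These votes are assigned to its members uniformly at random, independently across clusters.

The numbers in (2) are integers that sum to $L$. Since $|H_\kappa|\le N^{5J+2}$, each equals $L(1/r+O(N^{-3}))$.

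**Lemma 5.3 (Completeness).** *If some labeling satisfies every edge, then there is a coalition $S^*$ of size $n/2$ for which $\Lambda(S^*,z)/g$ is determined by Step 1 and has law $\mu$.*

**Lemma 5.4 (Soundness).** *If no labeling satisfies more than an $\eta$ fraction of the edges, then, uniformly over all coalitions $S$,*
$$\mathbb E_z\,v(z,S)\le\sup_{t\le T_\gamma}\mathbb E\,\Gamma_r(tM)+\frac1J+O(\eta^{1/4})+o(1).$$
*The implied constant depends only on $\ell$ and the garbling.*

## 6 Conclusions

We characterized the accuracy that efficient pruning can guarantee from the lead distribution of a good sub-ensemble. Below the scale $\sqrt n$, no method beats chance in the worst case. From that scale on, in the regimes we resolve, the optimum is given by Eq. (1) and is attained by recomputed Banzhaf values. Two natural next steps are to settle the critical scale for three or more classes, and to derandomize the reduction.

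## Limitations

- For $\ell\ge3$ and $\gamma=1/2$ we prove the hardness bound and Corollary 3.5(ii), but no matching algorithm. Competing labels can have different variances there, and Eq. (1) may not be the true threshold.
- The guarantees are worst-case and asymptotic in $n$, and Algorithm 1 takes $\mu$ and $\gamma$ as parameters. We report no experiments.
- As in [22], votes are hard and unweighted. The hardness does not apply to methods that reweight the classifiers.

## References

1. F. Akkerman, J. Ferry, T. Guyard, T. Vidal. PACE: Prune-and-compress ensemble models. arXiv:2605.06278, 2026.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
3. M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 1998.
4. S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
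5. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
6. J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
7. M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
8. S. Cohen, G. Dror, E. Ruppin. Feature selection via coalitional game theory. *Neural Computation*, 2007.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
10. V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
11. V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.
12. Y. Freund. Boosting a weak learning algorithm by majority. *Inform. and Comput.*, 1995.
13. V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
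14. J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.
15. D. Margineantu, T. Dietterich. Pruning adaptive boosting. *ICML*, 1997.
16. W. Martinez. Ensemble pruning via margin maximization. arXiv:1906.03247, 2019.
17. G. Owen. Multilinear extensions and the Banzhaf value. *Naval Res. Logist. Quart.*, 1975.
18. L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.
19. P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *JCSS*, 1988.
20. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
21. B. Rozemberczki, R. Sarkar. The Shapley value of classifiers in ensemble games. *CIKM*, 2021.
22. I. Sarpe, T. Georgakopoulos, A. Gionis. Exact power indices for plurality-voting ensembles. arXiv:2610.17980, 2026.
23. C. Tamon, J. Xiang. On the boosting pruning problem. *ECML*, 2000.
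24. Y. Zhang, S. Burer, W. N. Street. Ensemble pruning via semi-definite programming. *JMLR*, 2006.

## A Background

A Label Cover instance is a biregular bipartite multigraph $(U,W,E)$ with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling $f:U\cup W\to\Sigma$ satisfies $e=(u,w)$ if $\pi_e(f(w))=f(u)$.

**Theorem A.1** ([2, 20]; see [9] for regularity). *For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.*

We also use two normal approximations.

- *Berry–Esseen.* A sum of independent, uniformly bounded variables with total variance $\sigma^2$ is within Kolmogorov distance $O(1/\sigma)$ of the normal law with the same mean and variance.
- *Hájek* [14]. Consider populations of $L$ uniformly bounded numbers whose variance is bounded away from $0$. The standardized sum of $k\le L/2$ numbers sampled without replacement tends to the standard normal law as $k\to\infty$.

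Finally, $\Gamma_r$ is the distribution function of $\max_{j\ge2}(Z_j-Z_1)/\sqrt r$. Its density is at most $r-1$ times that of $(Z_2-Z_1)/\sqrt r$. Hence, for $\delta\le1/2$,
$$|c'-c|\le\delta\max\{1,|c|\}\quad\Longrightarrow\quad|\Gamma_r(c')-\Gamma_r(c)|=O(\delta).\tag{3}$$

## B Proofs of main results

### B.1 Proofs of Section 4

**Proof of Lemma 4.1.** The function $V$ is affine in $x_i$ with slope $\beta_i(x)$, so no step decreases it. At a 0/1 vector it equals $v$.

It remains to evaluate $V$. On a fixed point the counts $n_j$ are independent. The law of $n_j$ is given by the coefficients of $\prod_i(1-x_i+x_iu)$, where $i$ ranges over the classifiers that vote for $j$. As in the generating function of [22], we mark tied labels by a variable $u$. Since $\int_0^1u^k\,du=1/(k+1)$,
$$\mathbb E\,v(z,S)=\sum_{h=0}^n\Pr[n_1=h]\int_0^1\prod_{j=2}^\ell\big(\Pr[n_j<h]+u\Pr[n_j=h]\big)\,du .$$
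This is computable exactly in polynomial time. ∎

**Proof of Lemma 4.2.** Write $\lambda=\lambda(t)$. We have $X-Y\le n/4$, so $t^2(X-Y)\le g^2$, which is the condition $\lambda\le1$. The definition of $\lambda$ also gives $\lambda X-\lambda^2Y=\lambda^2g^2/t^2$.

On each point, the lead of the random coalition is a sum of independent signed Bernoulli variables. Its variance is $\sigma^2=\lambda X-\lambda^2Y$, and its mean is at least $\lambda gM_z=tM_z\sigma$.

The indicator of $S^*$ is feasible in Step 1, with the $q_z$ given by a monotone coupling of the leads with $\mu$. Thus $X\ge g\log n$. Since $Y\le n\le g^2$,
$$\sigma=\frac{tXg}{g^2+t^2Y}\ge\frac{t\log n}5 .$$
The Berry–Esseen theorem gives the claim. ∎

**Proof of Lemma 4.3.** Again $X\ge g\log n$. Since $Y\le X\le n=o(g^2)$, we have
$$\lambda=(1+o(1))\,t^2X/g^2=o(1),\qquad \lambda X=\Omega(\log^2n).$$
Fix $z$. The $M_z$ are bounded, so $X_j\le X_1+O(g)$ for all $j$. In particular $X_1\ge(1-o(1))X/\ell$.

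Call $j$ a *contender* if $X_j\ge(1-(\log n)^{-1/2})X_1$. Let $r'$ be the number of contenders, including label $1$. By Chebyshev's inequality, each other label receives fewer votes than label $1$ with probability $1-O(1/\log n)$. If $r'=1$, then label $1$ wins with probability $1-o(1)$, and any $r_z$ will do.

Suppose $r'\ge2$. The counts of the contenders are independent, and each has variance $(1+o(1))\lambda X_1\to\infty$. The mean of $n_1$ exceeds each other mean by at least $\lambda gM_z$. Apply the Berry–Esseen theorem to one count at a time. Label $1$ then wins with probability at least
$$\Pr\Big[Z_1+tM_z\sqrt{X/X_1}>\max_{2\le j\le r'}Z_j\Big]-o(1),$$
where we used $\lambda g/\sqrt{\lambda X_1}=(1+o(1))\,t\sqrt{X/X_1}$.

We have $r'-o(1)\le X/X_1\le\ell+o(1)$. If $M_z\ge0$, the lower bound gives the claim with $r_z=r'$. If $M_z<0$, the upper bound gives it with $r_z=\ell$, because adding rivals only lowers the probability. ∎

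**Proof of statement (a) in Theorems 3.3 and 3.4.** Step 1 is a linear program, so the running time is polynomial by Lemma 4.1. If $\gamma<1/2$, then $\alpha=1/\ell=v(\emptyset)$.

Otherwise, suppose that the output has accuracy at most $\alpha-\varepsilon$ along a sequence of prunable instances with $n\to\infty$. Each instance defines a garbling $(\xi,M_z,r_z)$, with $z$ uniform and $\xi\sim q_z$. In the binary case we take $r_z=2$.

These laws live on a fixed compact set, so a subsequence converges weakly. The limit is a garbling, because the identities $\mathbb E[(\xi-M)\varphi(M,r)]=0$ pass to the limit for continuous $\varphi$.

Fix a finite $t\in(0,T_\gamma]$, and approximate it from below by grid values of Algorithm 1. Lemmas 4.1–4.3 show that the limit garbling satisfies $\mathbb E\,\Gamma_r(tM)\le\alpha-\varepsilon$. By continuity this also holds at $t=0$, which contradicts (1). ∎

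### B.2 Proofs of Section 5

**Proof of Lemma 5.1.** Start from a garbling within $\varepsilon/2$ of the infimum, and let $\delta>0$ be small. Note that conditioning $\xi$ on any information that includes $r$ yields a garbling.

Choose $\zeta>0$ with $\Pr[0<|M|<\zeta]\le\delta$. On this event, reveal $\xi$, that is, replace $M$ by $\xi$. On the event $\{M=0,\ \xi>0\}$, reveal $\xi$ with probability $\delta$. Since $\xi\ne0$, what remains of the event $\{M=0\}$ has negative conditional mean for each value of $r$ that occurs on it. The new $M$ is bounded away from $0$, and it exceeds the old one with probability at most $2\delta$.

Next, partition the range of $M$ into finitely many short intervals, and condition only on the interval and on $r$. Perturb the resulting table of probabilities to rationals, keeping the marginal $\mu$. Outside an event of probability $\delta$, these steps change $M$ by a factor $1\pm\delta$.

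By monotonicity and (3), $\mathbb E\,\Gamma_r(tM)$ increases by $O(\delta)$, uniformly in $t$. ∎

**Proof of Lemma 5.2.** Averaging (T1) over all clusters gives $\bar x=\frac12\mathbb E_wx_w(\Sigma)\pm\bar x/N$. Together with (T2), this gives $x_w(\Sigma)=(2+o(1))\bar x$ for every $w$. By (T1) again,
$$x_{(w,B)}=2\bar x\,(b_w(B)+o(1)).\tag{4}$$
Taking $B=\Sigma$ and using $x_{(w,\Sigma)}\le1$ completes (i).

Write $\pi_eb_w$ for the image of $b_w$ under $\pi_e$. By (T3) and (i), $\|\pi_eb_w-\pi_{e'}b_{w'}\|_\infty=o(1)$ whenever $e=(u,w)$ and $e'=(u,w')$.

Label each $w$ by a sample from $b_w$. Label each $u$ by an independent sample from $\pi_{e'}b_{w'}$, for one fixed edge $e'=(u,w')$. An edge $e=(u,w)$ is satisfied with probability
$$\langle\pi_eb_w,\pi_{e'}b_{w'}\rangle\ge\|\pi_eb_w\|_2^2-o(1)\ge\|b_w\|_2^2-o(1).$$
The last step holds because $b_w\ge0$. Averaging over the edges proves (ii).

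For uniform $B\subseteq\Sigma$ we have $\mathbb E\,b_w(B)^2=(1+\|b_w\|_2^2)/4$. By (4), (i) and (ii),
$$\mathbb E_\kappa x_\kappa^2\le\bar x^2(1+\eta+o(1))\le(\tfrac12+\eta)\bar x$$
for large $N$. This is (iii). ∎

**Proof of Lemma 5.3.** Let $f$ satisfy every edge. Let $S^*$ be the union of the clusters $(w,B)$ with $f(w)\in B$, so that $|S^*|=n/2$. Its density vector has $x_{(w,B)}=x_w(B)=\mathbf 1[f(w)\in B]$, and every test vanishes on it. Hence $H(x)=0$ and $G(x)=\xi_{f(w)}$.

Since $S^*$ consists of whole clusters, its counts do not depend on the arrangements. Summing (2) shows that its lead is exactly $g\,\xi_{f(w)}$, and $\xi_{f(w)}$ has law $\mu$. ∎

For soundness, fix a coalition $S$. Let $x_\kappa$ be the fraction of cluster $\kappa$ that lies in $S$, and put
$$\sigma^2=L\sum_\kappa x_\kappa(1-x_\kappa).$$
Write $G$ and $H$ for $G(x)$ and $H(x)$. Condition on everything except the arrangements inside the clusters. By (2), up to a term common to all $j\in[r]$, the count of label $j$ is
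$$gG\,\mathbf 1[j=1]+gH\big(\mathbf 1[j=j']-\mathbf 1[j=j'']\big)+R_j,\tag{5}$$
where the vector $R$ has mean zero.

**Lemma B.1.** *We have $\mathbb E\|R\|_2^2\le2\sigma^2$. Along any sequence with $r$ fixed and $N,\sigma\to\infty$, the vector $(\sqrt r\,(R_j-R_1)/\sigma)_{j=2}^r$ converges in law to $(Z_j-Z_1)_{j=2}^r$.*

*Proof.* The clusters contribute independent multivariate hypergeometric vectors. If cluster $\kappa$ has label proportions $p$, its contribution has covariance
$$\frac{L^2}{L-1}\,x_\kappa(1-x_\kappa)\,(\operatorname{diag}p-pp^\top).$$
This gives the first claim. Since $p_j=1/r+o(1)$, it also gives the correct limiting covariance.

Fix a nonzero $\theta\in\mathbb R^r$ with coordinate sum $0$. Then $\langle\theta,R\rangle=\sum_\kappa Q_\kappa$. Up to sign, $Q_\kappa$ is the centered sum of a sample without replacement of size $k_\kappa=L\min\{x_\kappa,1-x_\kappa\}$. The population is bounded, with variance $\|\theta\|_2^2/r+o(1)$.

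If $k_\kappa>\sqrt\sigma$, Hájek's theorem applies. Convergence in law with matching variances implies convergence in the quadratic Wasserstein distance. So $Q_\kappa$ can be coupled with a centered normal variable of the same variance, with mean square error $o(\operatorname{Var}Q_\kappa)$ uniformly in $\kappa$. These errors can be taken independent and they are centered, so their sum has variance $o(\sigma^2)$.

The remaining $Q_\kappa$ are bounded by $O(\sqrt\sigma)=o(\sigma)$. Their sum is either negligible or asymptotically normal by Lindeberg's theorem. The Cramér–Wold device completes the proof. ∎

The limit law is continuous, so the distribution functions converge uniformly. We use two consequences.

- **(F1)** If $\sigma\to\infty$, then replacing $R_j$ by $\sigma Z_j/\sqrt r$ in (5) changes the expected value of $S$ by $o(1)$, uniformly in $G$ and $H$.
- **(F2)** If $H\ne0$, $g|H|\ge N\sigma$ and $|G|=O(|H|/N)$, then the expected value of $S$, averaged over $(j',j'')$, is $1/r+o(1)$.

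For (F2), Chebyshev's inequality shows that the label that gains $g|H|$ wins with probability $1-o(1)$. This label is uniform in $[r]$.

**Proof of Lemma 5.4.** Let $A=\sup_{t\le T_\gamma}\mathbb E\,\Gamma_r(tM)$. Taking $t=0$ gives $A\ge\mathbb E[1/r]\ge1/\ell$, which covers $S=\emptyset$. We distinguish three cases.

**Small coalitions** ($1\le|S|\le N$). The votes in a cluster can be generated from a uniformly random, exactly balanced arrangement by changing the votes of $O(L/N^3)$ random members. With probability $1-o(1)$, no member of $S$ is affected. Under balanced arrangements the $r$ labels are exchangeable, so the expected value is $\mathbb E[1/r]+o(1)$.

**Coalitions that fail a test** ($|S|>N$, and $|F_0(x)|>\bar x/N$ for some test $F_0$). Given the other coefficients, at most one value of $h_{F_0}$ makes $|\sum_Fh_FF(x)|<|F_0(x)|/2$. Hence, with probability at least $1-1/N$,
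$$|H|\ge N^4\bar x/2.$$
We always have $|G|=O(\sum_\kappa x_\kappa)=O(N\bar x)$. So on this event $|G|\le|H|/N^2$ for large $N$.

If $g|H|\ge N\sigma$, then (F2) gives the value $1/r+o(1)$.

Otherwise $g|G|\le\sigma/N$, and we claim that $\sigma\to\infty$. If $|S|\le L/2$, then $\sigma^2\ge|S|/2>N/2$. If $|S|>L/2$, then $\bar x\ge1/(2N)$, so $\sigma>g|H|/N\ge N^2/4$.

By (F1) we may therefore pass to normal noise. Setting $G=0$ then changes the value by $O(1/N)$. With $G=0$ and $(j',j'')$ uniform, the labels are exchangeable. The expected value is again $\mathbb E[1/r]+o(1)$.

**Coalitions that pass every test** ($|S|>N$, and $|F(x)|\le\bar x/N$ for all $F$). Lemma 5.2 applies. By (iii), $\sigma^2\ge(\frac12-\eta)n\bar x=(\frac12-\eta)|S|\to\infty$. Define
$$t_S=2g\bar x/\sigma .$$
If $\gamma=1/2$, then (i) gives $t_S\le2\sqrt{\bar x/(\frac12-\eta)}\le2+O(\eta)$. If $\gamma>1/2$, then $T_\gamma=\infty$. In both cases, by (3),
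$$\mathbb E\,\Gamma_r(t_SM)\le A+O(\eta).\tag{6}$$

We now estimate the signal. By (i), $G=(2+o(1))\,\bar x\sum_sb_w(s)\xi_s$, so $|G|=O(\bar x)$. Given $(M,r,w)$, the sum has mean $M$ and variance $O(\|b_w\|_2^2)$. Recall that $|M|$ is bounded away from $0$. By (ii) and Chebyshev's inequality, with probability $1-O(\sqrt\eta)$,
$$gG/\sigma=t_SM\,(1+O(\eta^{1/4})).\tag{7}$$

Let $\tau=\max\{\sigma,g\bar x\}$. Consecutive values of $I$ scale $H$ by $N^5$. So, given the $h_F$, at most one value of $I$ puts $g|H|$ in the interval $(\tau/N,N\tau)$. This event has probability at most $1/J$.

If $g|H|\ge N\tau$, then (F2) gives the value $1/r+o(1)$.

If $g|H|\le\tau/N$, then (F1) bounds the value by
$$\Gamma_r\big((gG+2g|H|)/\sigma\big)+o(1).$$
Here $2g|H|/\sigma=O(\max\{1,|t_SM|\}/N)$. So whenever (7) holds, (3) shows that the value is at most $\Gamma_r(t_SM)+O(\eta^{1/4})+o(1)$.

The penalty $H$ is independent of $(M,r)$. Up to an error $1/J+O(\eta^{1/4})+o(1)$, the expected value is therefore at most a convex combination of $\mathbb E[1/r]$ and $\mathbb E\,\Gamma_r(t_SM)$. Together with (6), this proves the lemma. ∎

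**Proof of statement (b) in Theorems 3.3 and 3.4.** First let $\gamma\ge1/2$. Choose $\eta$ so that the term $O(\eta^{1/4})$ in Lemma 5.4 is at most $\varepsilon$. By taking disjoint copies of the Label Cover instance, we may assume that $N$ is large.

Step 1 has $O(|W|)$ outcomes, whose probabilities have a common denominator $O(|W|)$. Let $m$ be the least multiple of this denominator with $m\ge n/\varepsilon^2$. Generate $m$ points in which the outcomes of Step 1 occur in their exact proportions, and perform Steps 2 and 3 independently for each point. This takes polynomial time.

If the Label Cover instance is satisfiable, the resulting instance is always $(\mu,\gamma)$-prunable, by Lemma 5.3.

If at most an $\eta$ fraction of its edges can be satisfied, Lemmas 5.1 and 5.4 give $\mathbb E\,v(S)\le\alpha+4\varepsilon$ for every $S$. By Hoeffding's inequality, the probability that some coalition has $v(S)>\alpha+5\varepsilon$ is at most $2^ne^{-2n}$. Rescaling $\varepsilon$ proves the claim.

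Now let $\gamma<1/2$, so that $\alpha=1/\ell$. Use the instances just constructed for exponent $1/2$ and the point mass $\delta_c$. The garbling $M=c$, $r=\ell$ shows that $\alpha_\ell(\delta_c,2)\le\Gamma_\ell(2c)$, which tends to $1/\ell$ as $c\to0$. For large $n$, a coalition of size $n/2$ with lead $c\sqrt n$ on every point also witnesses $(\mu,\gamma)$-prunability. ∎

### B.3 Remaining proofs of Section 3

**Proof of Corollary 3.5.** (i) The hardness is statement (b) with $\gamma=0$ and $\mu=\delta_1$. For nonempty $S$, if $v(z,S)>0$ then at least $|S|/\ell$ members of $S$ are correct on $z$. So some member has accuracy at least $v(S)/\ell$.

(ii) The hardness is statement (b) with $\gamma=1/2$ and $\mu=\delta_c$, using the garbling $M=c$, $r=2$. For the algorithm, Step 1 is feasible whatever the size of the promised coalition. Sample a coalition from $x$. Each difference $n_1-n_j$ has mean at least $c\sqrt n$ and variance at most $n/4$. It is nonpositive with probability at most $\Phi(-2c)+o(1)$. This follows from Chebyshev's inequality if the variance is below $\sqrt n$, and from the Berry–Esseen theorem otherwise. A union bound and Lemma 4.1 finish the proof. ∎

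**Proof of Corollary 3.6.** Taking $t=0$ shows that $\alpha_\ell\ge1/\ell$. If $\mu$ has mean at most $0$, the garbling with constant $M$ and $r=\ell$ gives equality.

For the second claim, every garbling has $M\le1$ and $\mathbb E[1-M]=(1+a)p$. Hence $\Pr[M\le0]\le(1+a)p$. Letting $t\to\infty$ gives $1-\alpha_\ell(\mu,\infty)\le(1+a)p$.

Conversely, fix $b\in(0,a)$ and take $r=2$. Pool the negative atom with enough of the positive atom to obtain $M=-b$, and let $M=1$ elsewhere. The pool has probability $p'=(1+a)p/(1+b)$. The error at $t$ is
$$p'\Phi(tb)+(1-p')\Phi(-t).$$
If the second term is below $p'$, then $t$ exceeds a bound that tends to infinity as $p\to0$. So the error is at least $(1-o(1))p'$, uniformly in $t$. Now let $b\to0$. ∎

**Proof of Proposition 3.7.** Take an odd $q\ge3$ and $q$ data points arranged on a cycle. The ensemble has three parts:

- $q$ *good* classifiers, one correct on each arc of $(q+1)/2$ points;
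- their $q$ negations;
- $2q+1$ copies of a *decoy* that is correct on $(q+3)/2$ points.

Replicate the whole ensemble $s$ times. The good classifiers lead by $s=n/(4q+1)$ on every point, and the full ensemble has lead $\pm(2q+1)s$.

Reversing all votes on a point replaces $v$ by $1-v$. Hence, for either index, the difference between the value of a correct classifier and that of an incorrect one is the same positive number on every point. Both indices therefore rank the classifiers by accuracy, which places the decoys first. The decoys then form a strict majority of every nonempty prefix of the ranking. Each such prefix has accuracy $\frac12+\frac3{2q}$, which is at most $\frac12+\varepsilon$ for large $q$. ∎
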